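# Data Rate Limitations of Memoryless Encoders for Uncertain Systems of High Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study autoregressive plants of order $n$ whose coefficients vary arbitrarily in time within intervals of fixed total half-width $\epsilon\in(0,1)$. The encoder quantizes only the current output, but its cells and the controller are arbitrary. For a lossless channel, the sufficient rate of Okano and Ishii is shown to be within $O(\sqrt n)$ bits of optimal for every plant. Among plants whose eigenvalues are all unstable, with nominal product of modulus $\lambda$, the worst-case rate is $(1+o(1))\,n\operatorname{arccosh}(\lambda^{1/n})$ nats as $\lambda\to\infty$, uniformly in $n\ge2$. For large fixed $\lambda$ this grows like $\sqrt n$, whereas the known necessary bounds do not depend on $n$ and an encoder that stores past outputs needs only $O(\log n)$ bits. We also construct plants with a large fixed $\lambda$ for which memoryless encoders tolerate a loss probability of only $O(n^{-1/2})$, at any rate.

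## 1 Introduction

The rate needed to stabilize a known linear plant is the logarithm of the product of its unstable eigenvalues [4, 5]. This product also appears in conditions for lossy channels [6]. For uncertain plants, sufficient rates were given in [7, 8].

Okano and Ishii [1] obtained both necessary and sufficient conditions for autoregressive plants with interval coefficients. They later treated nonuniform quantizers [2] and uncertain input gains [3]. Their encoders quantize the current output, and their decoders predict the next output by interval arithmetic.

For plants of higher order their conditions differ. The necessary bounds in [1, 2] involve only the last coefficient, which is the eigenvalue product up to sign. The sufficient bounds involve the magnitudes of all coefficients. Remark 1 of [1] points out that a predictor using the correlation between outputs may do better. One might therefore expect that a better predictor, or adaptively placed thresholds as in [9], would bring the rate close to the necessary bound.

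This paper shows that they cannot. We allow every encoder that quantizes the current output, including those with saturation and disconnected cells, and every controller. For a fixed uncertainty level there are three conclusions.

First, over a lossless channel, the sufficient rate of [1] can be lowered by at most $O(\sqrt n)$ bits for any plant. This order is attained when the uncertainty is small.

Second, we determine the worst-case lossless rate in the plant class of [1], with the sharp leading constant as $\lambda\to\infty$. It is about $\sqrt{2n\ln\lambda}$ nats when $1\ll\ln\lambda\ll n$. A filter placed before the quantizer reduces it to at most $\ln\lambda+\frac12\ln n+O(1)$.

Third, the tolerable loss probability can tend to zero with $n$ at any rate, although the eigenvalue product stays fixed. Hence, for these encoders, neither necessary bound of [1] has a sufficient counterpart that is independent of the order.

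Besides [1, 2], the closest works are [10, 11], which concern quadratic stabilization of uncertain plants by logarithmic quantizers with infinitely many levels. I know of no earlier lower bound for all memoryless encoders that grows with the order at a fixed eigenvalue product. Our constants are not optimized, and the bounds of [1, 2] remain sharper for their own schemes at low order.

Section 2 fixes the model. Sections 3 and 4 give a necessary and a sufficient condition in terms of one frequency integral. Sections 5 and 6 treat the rate and the loss probability at high order, and Section 7 concludes.

## 2 Problem Formulation

The plant is
$$
y_{k+1}=\sum_{i=1}^n a_{i,k}\,y_{k-i+1}+u_k,\qquad |a_{i,k}-a_i^*|\le\epsilon_i .
$$
As in [2, 3], all $n$ initial outputs are unknown, and we normalize them by $|y_k|\le1$ for $-n<k\le0$. Put
$$
\epsilon:=\sum_i\epsilon_i,\qquad q_i:=\epsilon_i/\epsilon,\qquad \ell:=\sum_i|a_i^*|,
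$$
$$
\chi(z):=z^n-\sum_i a_i^*z^{n-i},\qquad a(z):=1-\sum_i a_i^*z^i .
$$
We assume $0<\epsilon<1$ throughout. On the unit circle $|a|=|\chi|$. The mean of a function over that circle is written $\langle\cdot\rangle$.

The plant is *totally unstable* if every admissible coefficient vector gives a characteristic polynomial with no zero in $|z|\le1$. This is the standing assumption of [1]. Sections 3 and 4 do not need it.

At time $k$ a symbol $s_k\in\{1,\dots,N\}$ is sent, so the rate is $\log_2N$ bits. It arrives if $\gamma_k=1$ and is lost if $\gamma_k=0$. The $\gamma_k$ are i.i.d. with loss probability $p\in[0,1)$. The input $u_k$ is any function of the record $I_k:=(\gamma_j,\gamma_js_j)_{j\le k}$. Acknowledgements make $I_{k-1}$ available to the encoder.

**Definition 1.** An encoder is *memoryless* if $s_k=E_k(y_k,I_{k-1})$ for Borel maps $E_k$. An encoder *with memory* may also use $y_0,\dots,y_{k-1}$.

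A memoryless encoder may thus adapt its cells to the whole record. The zooming quantizers of [1–3] are of this kind.

**Definition 2.** The loop is *mean square stable* (MSS) if $\mathrm E[y_k^2]\to0$ for every initial condition and every deterministic admissible coefficient sequence. For $p=0$, let $N^*$ be the least $N$ for which some memoryless encoder and controller achieve this.

## 3 Necessary Condition

For $\delta,K>0$, define
$$
J(\delta,K):=\exp\Big\langle\ln\sqrt{\delta^2+|\chi|^2/K^2}\Big\rangle .
$$
This is the Szegő–Kolmogorov prediction error for the nominal plant with white process noise of size $\delta$ and white sensor noise of size $1/K$. Also put
$$
\kappa_0:=2+\ln(1/\epsilon),\qquad \kappa:=53\kappa_0,\qquad L_\epsilon:=\ln(\kappa/\epsilon).
$$

**Theorem 1.** Suppose that $p=0$, or that only one $\epsilon_i$ is nonzero. If the loop is MSS with a memoryless encoder, then
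$$
J(\epsilon,N^{1-p})\le\kappa. \tag{1}
$$

In the remaining case one may apply the theorem with $\max_i\epsilon_i$ in place of $\epsilon$.

The term $\epsilon^2$ in $J$ prevents frequencies where $|\chi|$ is small from compensating for those where it is large. As a result, (1) restricts the peak of $|\chi|$. To quantify this, let
$$
B_n(L):=n\operatorname{arccosh}(e^{L/n})=L+n\ln\big(1+\sqrt{1-e^{-2L/n}}\big).
$$
This function is increasing and concave in $L\ge0$, vanishes at $0$, and satisfies
$$
\sqrt{2nL}\le B_n(L)\le L+\sqrt{2nL},\qquad B_n(L)\le B_{n-1}(L)+\ln2 . \tag{2}
$$

**Corollary 1.** For $p=0$ and every plant,
$$
\frac{\ell}{\epsilon\sqrt n}\,e^{-B_n(L_\epsilon)}\le N^*\le\frac{\ell}{1-\epsilon}+1 .
$$

For $p=0$, the sufficient condition of [1, Theorem 2] requires $N>\ell$ and holds when $N>\ell/(1-\epsilon)$. For fixed $\epsilon$ it is therefore within $O(\sqrt n)$ bits of optimal. For example, $\chi=(z-1)^n$ needs $n-O(\sqrt n)$ bits, although its eigenvalue product is one.

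**Remark 1.** For $p=0$, the proof allows prescribed alphabet sizes $N_k$, with $N$ replaced by $\limsup_T(N_1\cdots N_T)^{1/T}$. So time-sharing does not avoid the bound. Neither does digital processing after the quantizer, since the controller could perform it. The bound is thus a limit on sensor resolution.

The proof uses Ball's form of the Brascamp–Lieb inequality [12]. If nonzero vectors $v_j$ satisfy $\sum_jv_jv_j^\top=I$, then for Borel sets $Q_j\subset\mathbb R$ of measure $|Q_j|$,
$$
\operatorname{vol}\{x: v_j^\top x\in Q_j\ \text{for all }j\}\le\prod_j\big(|Q_j|/\|v_j\|\big)^{\|v_j\|^2}. \tag{3}
$$
It was applied to small ball probabilities in [13]. It applies here because the output sequences that produce a given record form a product set, like the rectangles of communication complexity.

*Proof of Theorem 1.*

**Step 1: Random coefficients.** Take $y_k=1$ for $-n<k\le0$. Let $\xi_k$ be i.i.d. uniform on $[-1,1]$ and independent of the losses. For $k\ge1$ generate
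$$
y_k-\sum_i a_i^*y_{k-i}=u_{k-1}+\xi_kW_k,\qquad W_k:=\epsilon\prod_i|y_{k-i}|^{q_i}. \tag{4}
$$
Almost surely no $y_k$ is zero.

Since $W_k\le\sum_i\epsilon_i|y_{k-i}|$, every realization is an admissible trajectory. Thus $y_k\to0$ if $p=0$. If only $\epsilon_i$ is nonzero, then by symmetry the coefficients $a_{i,k-1}=a_i^*+\epsilon\xi_k$ give the same joint law of outputs and losses as (4). These coefficients are independent of the losses, so MSS and dominated convergence apply. In both cases $y_k\to0$ in probability.

**Step 2: Counting magnitudes.** Define
$$
x_k:=\lceil\ln|y_k|\rceil,\qquad \bar x_k:=\sum_iq_ix_{k-i},\qquad d_k:=x_k-\bar x_k,\qquad V_k:=\epsilon e^{\bar x_k}.
$$
Then $V_k/e\le W_k\le V_k$. By (4), $\operatorname{Prob}(|y_k|\le\tau W_k)\le\tau$, and hence $\mathrm E\ln^+(W_k/|y_k|)\le1$. Since
$$
-d_k\le\ln(W_k/|y_k|)+1+\ln(1/\epsilon),
$$
the negative part of $d_k$ satisfies $\mathrm E\,d_k^-\le\kappa_0$.

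Fix $\eta>0$. For a large constant $b$ and all large $T$, the following conditions hold together with probability at least $1/10$:

- (i) $\sum_{k=1}^Td_k^-\le\frac98\kappa_0T$;
- (ii) $x_k\le0$ for $T-n<k\le T$;
- (iii) $x_k\ge-b$ for $1\le k\le n$;
- (iv) $\sum_{k=1}^T\gamma_k\le(1-p+\eta)T$.

Indeed, (i) has probability at least $1/9$ by Markov's inequality, and the others have probability close to one.

By (ii),
$$
\sum_{k=1}^Td_k=\sum_{k=1}^Tx_k\sum_{i>T-k}q_i\le0 . \tag{5}
$$
With (i), this gives $\sum_k|d_k|\le DT$, where $D:=9\kappa_0/4$. For every real $c$ we have $\sum_{j\in\mathbb Z}e^{-|j-c|/D}\le1+2D\le5\kappa_0$. Summing successively over $x_T,\dots,x_1$, we find that the number of sequences $x$ satisfying (i) and (ii) is at most
$$
\sum_xe^{T-\sum_k|d_k|/D}\le(5e\kappa_0)^T. \tag{6}
$$

**Step 3: The probability of one record.** Fix $x$ and the losses subject to (i)–(iv), and fix the record $I_T$. All inputs are then fixed. Since the encoder is memoryless, each $y_k$ lies in a fixed set $Q_k\subset[-e^{x_k},e^{x_k}]$. This is the part of the interval in the reported cell, or the whole interval if $\gamma_k=0$.

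Let $H$ be the $T\times T$ circulant matrix of $a$, and let $y=(y_1,\dots,y_T)^\top$. For $k>n$, equation (4) confines $(Hy)_k$ to a fixed interval of length $2V_k$. For $k\le n$, the wrapped terms change the left side of (4) by at most $2\ell$, by (ii), while $V_k\ge\epsilon e^{-b}$ by (iii). These $n$ intervals therefore need to be enlarged only by a constant factor.

Put $\nu:=N^{1-p+\eta}$, $t:=1/(\epsilon\nu)$ and $M:=I+t^2H^\top H$. The columns of $M^{-1/2}$ and of $tM^{-1/2}H^\top$ together satisfy the hypothesis of (3). Both matrices are circulant, so their columns have constant squared norms $\alpha>0$ and $\beta>0$, respectively. Taking the trace gives $\alpha+\beta=1$, and so $\alpha^{-\alpha/2}\beta^{-\beta/2}\le\sqrt2$.

Given the losses, the density of $y$ on the set under consideration is at most $\prod_ke/(2V_k)$. Apply (3) in the variable $M^{1/2}y$. The conditional probability of this $x$ and this record is at most
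$$
c_0(\det M)^{-1/2}\prod_{k=1}^T\sqrt2\,e\,t^\beta\Big(\frac{|Q_k|}{2V_k}\Big)^{\alpha}, \tag{7}
$$
where $c_0$ depends only on the plant and on $b$.

**Step 4: Summation.** For a fixed earlier record, concavity shows that the sum of $|Q_k|^\alpha$ over the values of $\gamma_ks_k$ is at most $N^{\beta\gamma_k}(2e^{x_k})^\alpha$. Sum (7) over the record, from time $T$ backwards. By (iv) and (5), the result is at most
$$
c_0(\det M)^{-1/2}\big(\sqrt2\,e\,(t\nu)^\beta\epsilon^{-\alpha}\big)^T=c_0(\det M)^{-1/2}(\sqrt2\,e/\epsilon)^T .
$$
Together with (6), this yields
$$
\tfrac1{10}\le c_0(\det M)^{-1/2}\big(5\sqrt2\,e^2\kappa_0/\epsilon\big)^T .
$$
The eigenvalues of $M$ are the values of $1+t^2|\chi|^2$ at the $T$th roots of unity. Hence $(\det M)^{1/(2T)}\to J(\epsilon,\nu)/\epsilon$. Since $5\sqrt2e^2<53$, letting $T\to\infty$ and then $\eta\to0$ proves (1). ∎

The corollary needs a polynomial inequality. It follows from classical facts on univalent functions, in the manner of Dubinin [14], and no novelty is claimed for it.

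By the Fejér–Riesz theorem, a positive trigonometric polynomial of degree at most $n$ equals $|F|^2$ for a polynomial $F$ of degree at most $n$ with no zero in $|z|\le1$ and $F(0)=\exp\langle\ln|F|\rangle$. We call $F$ its *spectral factor*. It has real coefficients if the trigonometric polynomial is even.

**Lemma 1.** If $P$ is a polynomial of degree at most $n$ and $\langle\ln\sqrt{1+|P|^2}\rangle\le L$, then $|P|\le e^{B_n(L)}$ on the unit circle.

*Proof.* Let $F$ be the spectral factor of $1+|P|^2$, with zeros $\zeta_j$. Then $|F|\ge1$ in the disc, so $f(z):=zF(z)^{-2/n}$ maps the disc into itself. Also $f'(0)\ge e^{-2L/n}$. Since $|\zeta_j|>1$,
$$
\operatorname{Re}\frac{zf'}{f}=1-\frac2n\sum_j\operatorname{Re}\frac z{z-\zeta_j}>0 .
$$
Thus $f$ is starlike, and $f/(1-\omega f)^2$ is univalent whenever $|\omega|=1$. Koebe's growth theorem, with $\omega f(z)=-|f(z)|$, gives
$$
\frac{|f(z)|}{(1+|f(z)|)^2}\ge\frac{f'(0)|z|}{(1+|z|)^2}.
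$$
Letting $|z|\to1$ gives $\cosh(n^{-1}\ln|F|)\le e^{L/n}$. ∎

*Proof of Corollary 1.* By (1), Lemma 1 applies to $P=\chi/(\epsilon N^*)$ with $L=L_\epsilon$. Parseval's identity gives $\ell\le\sqrt n\max_{|z|=1}|\chi|$, and the lower bound follows. The upper bound is Theorem 2(a) below. ∎

## 4 Sufficient Condition

The same integral gives sufficient conditions. Let
$$
N_p:=\big(p+(1-p)/N^2\big)^{-1/2},
$$
which equals $N$ when $p=0$.

**Theorem 2.** The loop can be made MSS, with a uniform quantizer that never saturates, in each of the following cases.

- (a) The encoder is memoryless and $N_p>\ell/(1-\epsilon)$.
- (b) The encoder is memoryless, $J(\delta,K)\le1$ for some $\delta\in(\epsilon,1)$ and $K>0$, and $N_p\ge3\sqrt{n+1}\,K/(1-\epsilon/\delta)$.
- (c) The encoder has memory and $N_p\ge3\sqrt{n+1}\,J(1,1)/(1-\epsilon)$.

Part (a) is essentially the scheme of [1]. Part (c) is predictive quantization (see, e.g., [15]) and serves for comparison.

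**Remark 2.** For $0<\delta<1$, let $K(\delta)$ solve $J(\delta,K)=1$. For $p=0$ and $\epsilon<1/2$, Theorems 1 and 2(b) give
$$
K(\epsilon/\kappa)/\kappa\le N^*\le\big\lceil6\sqrt{n+1}\,K(2\epsilon)\big\rceil .
$$
As $\delta\to0$, $K(\delta)$ tends to the product of the moduli of the unstable nominal eigenvalues.

*Proof of Theorem 2.* For a power series $g$, let $\|g\|_\infty$ be its supremum on the unit circle and $\|g\|_1$ the sum of the moduli of its coefficients. Let $g^\sharp$ be the series whose coefficients are those moduli.

We first construct a filter by the dilation argument used for Schäffer's inequality in [16]. Let $\varrho^2=1+1/n$ and $J=J(\delta,K)$. Let $F$ be the spectral factor of $\delta^2+|\chi(z/\varrho)|^2/K^2$. Since $\ln(\delta^2+|\chi|^2/K^2)$ is subharmonic, $F(0)\le J$. Set
$$
g(z):=F(0)/F(z/\varrho),\qquad h:=1-ag,
$$
so that $g(0)=1$ and $h(0)=0$.

On $|z|=\varrho$ we have $|g|\le J/\delta$ and $|ag|\le\varrho^nKJ\le\sqrt e\,KJ$. The maximum principle, and the Cauchy–Schwarz inequality with $\sum_{j\ge0}\varrho^{-2j}=n+1$, give
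$$
\begin{aligned}
\|g\|_\infty&\le J/\delta, & \|g\|_1&\le\sqrt{n+1}\,J/\delta,\\
\|h\|_\infty&\le1+\sqrt e\,KJ,\qquad & \|h\|_1&\le\sqrt{e(n+1)}\,KJ .
\end{aligned}\tag{8}
$$

Regard signals on $k\ge0$ as power series. Put $v_0=0$, $v_k=u_{k-1}$ and $\Delta(z)=\sum_i\epsilon_iz^i$. The plant becomes
$$
ay=v+w,\qquad w^\sharp\le\Delta y^\sharp+b
$$
coefficientwise. Here $b$ is a fixed positive square-summable sequence that covers the initial values.

Write $\|y\|^2=\sum_{k\le T}\mathrm E[y_k^2]$, and let $O(1)$ denote terms bounded in $T$. It suffices to show $\|y\|=O(1)$.

In (a) and (b), quantize $y_k$ uniformly on $[-\rho_k,\rho_k]$. Let $\hat y_k$ be the cell midpoint, or zero after a loss. Without saturation, $|y_k-\hat y_k|\le\mu_k:=N^{-\gamma_k}\rho_k$. Below, $\rho_k$ and $v_k$ depend only on $I_{k-1}$. In particular, $\|\mu\|=\|\rho\|/N_p$.

**(a)** Take $v=-(1-a)\hat y$ and $\rho=(1-a)^\sharp\mu+\Delta\rho+b$. Then $y=(1-a)(y-\hat y)+w$, and induction gives $|y_k|\le\rho_k$. Moreover $\|\rho\|\le(\ell/N_p+\epsilon)\|\rho\|+O(1)$, which proves the claim.

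**(b)** Here $K\ge1$, since $\chi$ is monic and so $J\ge1/K$. Define $v$ and $\rho$ by
$$
gv=-h\hat y,\qquad \rho=h^\sharp\mu+g^\sharp\big(\Delta(\hat y^\sharp+\mu)+b\big).
$$
Then $y=h(y-\hat y)+gw$, and induction again excludes saturation. With $x=\epsilon/\delta$, the bounds (8) give
$$
\|y\|\le\frac{1+\sqrt eK}{1-x}\|\mu\|+O(1).
$$
Using $\|\hat y\|\le\|y\|+\|\mu\|$, we obtain
$$
\|\rho\|\le\sqrt{n+1}\,\frac{\sqrt eK+x(3-2x)}{1-x}\,\|\mu\|+O(1).
$$
The numerator is at most $\sqrt eK+9/8<3K$. Hence $\|\rho\|=O(1)$.

**(c)** Use the filter with $\delta=K=1$. Let $f=(1-a)y$, so that $f_k$ is known to the encoder at time $k-1$. At that time it quantizes the $k$th term of $t:=f+(g-1)\hat f$ on $[-\rho_k,\rho_k]$, with decoded value $\hat t_k$. Here $\hat f$ is defined by $g\hat f=\hat t$, and the control is $v=-\hat f$.

The error $\tilde t=t-\hat t$ equals $f-\hat f$. Therefore
$$
y=\tilde t+w,\qquad t=h\tilde t+(g-1+h)w .
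$$
Set $\hat t_0=\mu_0=0$ and $\mu_k=N^{-\gamma_{k-1}}\rho_k$, and define
$$
\bar w=\Delta(\mu+\bar w)+b,\qquad \rho=h^\sharp\mu+(g-1+h)^\sharp\bar w+b .
$$
Induction gives $|w_k|\le\bar w_k$, $|t_k|\le\rho_k$ and $|\tilde t_k|\le\mu_k$. Since $\rho_k$ depends only on losses before time $k-1$, we have $\|\mu\|\le\|\rho\|/N_p$. Finally, $\|\bar w\|\le\frac{\epsilon}{1-\epsilon}\|\mu\|+O(1)$, and (8) gives
$$
\|\rho\|\le\sqrt{n+1}\,J\,\frac{\sqrt e+\epsilon}{1-\epsilon}\,\|\mu\|+O(1).
$$
As $\sqrt e+\epsilon<3$, both $\|\rho\|$ and $\|y\|$ are bounded. ∎

## 5 Limitation on the Data Rate at High Order

In this section $p=0$. We ask how large $N^*$ can be for a totally unstable plant with a given eigenvalue product.

The worst plants have a narrow peak, which we build from the Dolph–Chebyshev window [17]. We use the classical identity
$$
\frac1\pi\int_0^\pi\ln|2(x-\cos\phi)|\,d\phi=\ln|\psi|,\qquad x=\tfrac12(\psi+\psi^{-1}),\quad|\psi|\ge1 . \tag{9}
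$$
Its right side is at least $\ln^+|x|$. For real $x$ it equals $\operatorname{arccosh}\max\{1,|x|\}$.

Let $n\ge2$, $m=n-1$ and $0<c\le1$. Let $F$ be the spectral factor of $1+T_m(\cos(\theta/2)/c)^2$, where $T_m$ is the Chebyshev polynomial. It has degree $m$. For $|\theta|\le\pi$, put
$$
U(\theta):=m\operatorname{arccosh}\max\{1,\cos(\theta/2)/c\},\qquad L:=m\ln(1/c).
$$
Then $e^U/2\le|F|\le\sqrt2e^U$ on the circle. The function $U$ is concave on its support $[-\vartheta,\vartheta]$, where $\vartheta=2\arccos c$. Moreover,
$$
U(0)=B_m(L),\qquad\langle U\rangle=L . \tag{10}
$$
For the second identity, insert $x=\cos(\theta/2)/c$ in (9) and average first over $\theta\in[0,2\pi]$, using (9) at the point $c\cos\phi$.

It follows that $e^L\le2F(0)<3e^L$. Given $\lambda\ge3$, continuity lets us choose $c$ with $2F(0)=\lambda$. Then $\ln(\lambda/3)<L\le\ln\lambda$. Define
$$
\chi_{n,\lambda}(z):=z^n+2F(z).
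$$
In the closed disc, $|\chi_{n,\lambda}|\ge|F|\ge1$. The corresponding plant has $|a_n^*|=\lambda$ and is totally unstable for any widths with sum $\epsilon<1$.

**Theorem 3.** Let $p=0$ and $n\ge2$, and fix $\epsilon\in(0,1)$.

(a) If $\ln(\lambda/3)>L_\epsilon$, then the plant $\chi_{n,\lambda}$, with any widths of sum $\epsilon$, satisfies
$$
\ln(2N^*)\ge\Big(1-\sqrt{L_\epsilon/\ln(\lambda/3)}\Big)\,B_{n-1}\big(\ln(\lambda/3)\big).
$$

(b) Over all totally unstable plants of order $n$ with $|a_n^*|=\lambda$ and widths of sum $\epsilon$,
$$
\sup\ln N^*=\Big(1+O\big((\ln\lambda)^{-1/2}\big)\Big)\,n\operatorname{arccosh}(\lambda^{1/n})\qquad(\lambda\to\infty).
$$
The implied constant depends only on $\epsilon$.

(c) Every plant in (b) is stabilized by an encoder with memory if $N\ge69\sqrt{n+1}\,\lambda/(\epsilon(1-\epsilon))$.

The upper bound in (b) is attained by the interval scheme of Theorem 2(a). In the worst case, then, no change of predictor, cells or controller improves even its leading constant.

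As an illustration, take $\epsilon=\epsilon_n=1/2$, $\lambda=10^6$ and $n=1000$. The necessary bound of [1] is below 21 bits, and 34 bits suffice with memory. Every memoryless encoder for $\chi_{n,\lambda}$ needs more than 74 bits.

**Remark 3.** These plants have an uncertainty threshold near $1/\lambda$, far below the threshold $\epsilon_n=1$ of [1]. If $\epsilon/\kappa>3/\lambda$, part (a) forces $\Omega(\sqrt n)$ bits. If $\epsilon\le1/(4\lambda)$, then $|\chi_{n,\lambda}|\ge1$ gives $J(2\epsilon,2\lambda)\le1$, and Theorem 2(b) gives $N^*\le\lceil12\sqrt{n+1}\,\lambda\rceil$.

In both cases $\ell\ge e^{U(0)}/2-1$. Taking $\lambda=1/(4\epsilon)$ shows that, for each fixed $\epsilon<1/12$, a better predictor can save order $\sqrt n$ bits over [1]. Corollary 1 is sharp in this sense.

The proof of the theorem needs one consequence of total instability.

**Lemma 2.** A totally unstable plant with $|a_n^*|=\lambda$ satisfies $\langle\ln\sqrt{1+|\chi/\epsilon|^2}\rangle\le\ln(23\lambda/\epsilon)$.

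*Proof.* Since $16\sqrt2<23$, it suffices to show $\langle\ln^+|\chi/\epsilon|\rangle\le\ln(16\lambda/\epsilon)$.

Suppose first that some $q_j\ge1/2$. Each polynomial $\chi-\epsilon_jz^{n-j}\cos\phi$ has no zero in the closed disc and has modulus at most $2\lambda$ at the origin. Jensen's formula and (9), with $x=\chi/(\epsilon_jz^{n-j})$, give
$$
\langle\ln^+|\chi/\epsilon|\rangle\le\langle\ln^+|\chi/\epsilon_j|\rangle\le\ln(4\lambda/\epsilon_j)\le\ln(8\lambda/\epsilon).
$$

Now suppose that all $q_j<1/2$. The point $\chi(e^{\mathrm i\theta})/\epsilon$ lies outside the convex set $\sum_j[-q_j,q_j]e^{\mathrm i(n-j)\theta}$. Put $f=\sum_jq_je^{2\mathrm ij\theta}$. The support function of this set in any direction $\phi$ is at least
$$
\sum_jq_j\cos^2((n-j)\theta-\phi)\ge\frac{1-|f|}2\ge\frac{1-|f|^2}4 .
$$
Hence
$$
\min\{1,|\chi/\epsilon|\}\ge\frac{1-|f|^2}4=\frac14\sum_{j\ne l}q_jq_l\big(1-\cos2(j-l)\theta\big).
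$$
The weights $q_jq_l$ sum to at least $1/2$, and $\langle\ln(1-\cos k\theta)\rangle=-\ln2$ for $k\ne0$. Concavity of the logarithm gives $\langle\ln^+|\epsilon/\chi|\rangle\ \le\ln16$. Adding $\langle\ln|\chi/\epsilon|\rangle=\ln(\lambda/\epsilon)$ completes the proof. ∎

*Proof of Theorem 3.*

**(a)** Theorem 1 and $|\chi_{n,\lambda}|\ge e^U/2$ give
$$
\big\langle(U-\ln(2\epsilon N^*))^+\big\rangle\le L_\epsilon .
$$
Let $\tau=\sqrt{L_\epsilon/L}<1$. By concavity, $U(\tau\theta)\ge(1-\tau)U(0)+\tau U(\theta)$ for $|\theta|\le\vartheta$. Integrating and using (10), we get
$$
\big\langle(U-(1-\tau)U(0))^+\big\rangle\ge\tau^2L=L_\epsilon .
$$
The function $s\mapsto\langle(U-s)^+\rangle$ is strictly decreasing while it is positive. Thus $\ln(2\epsilon N^*)\ge(1-\tau)B_{n-1}(L)$, and the claim follows from $L\ge\ln(\lambda/3)$.

**(b)** Lemmas 1 and 2 bound the peak of $|\chi|$, and hence $\ell$. By Theorem 2(a),
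$$
N^*\le1+\frac{\epsilon\sqrt n}{1-\epsilon}\exp B_n\big(\ln(23\lambda/\epsilon)\big).
$$
By concavity, changing the argument of $B_n(\ln\lambda)$ by a constant changes its value by a factor $1+O(1/\ln\lambda)$. By (2), $(1+\ln n)/B_n(\ln\lambda)=O((\ln\lambda)^{-1/2})$ uniformly in $n$. This proves the upper bound. The same estimates, with (a) and $B_{n-1}\ge B_n-\ln2$, prove the lower bound.

**(c)** Lemma 2 gives $J(1,1)\le23\lambda/\epsilon$. Apply Theorem 2(c). ∎

## 6 Limitation on the Loss Probability

The necessary bound on $p$ in [1] is also independent of the order. We now show that the tolerable loss probability can vanish as the order grows, however large the packets are.

Consider the plant of order $n=3r$ with
$$
\chi(z)=\chi_{r,\lambda}(z)\,(z^{2r}+2),\qquad\epsilon_n=\epsilon,\qquad\epsilon_i=0\quad(i<n). \tag{11}
$$
It has $|a_n^*|=2\lambda$. It is totally unstable because $|\chi|\ge1$ in the closed disc. By Theorem 2(a), it can be stabilized for some $p>0$.

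**Theorem 4.** Fix $\epsilon\in(0,1)$, put $c_\epsilon=48(3+\ln(1/\epsilon))$, and fix $\lambda$ with $\ln(\lambda/3)>4c_\epsilon$. For all sufficiently large $r$, if the plant (11) is MSS with a memoryless encoder of any finite alphabet size, then
$$
p\le\frac{c_\epsilon}{\sqrt{2(r-1)\ln(\lambda/3)}} .
$$

We use two known facts. First, if the frequencies $j\in S$ are at least $d$ apart, then on any interval of length $\vartheta$ we have [18]
$$
\int\Big|\sum_{j\in S}c_je^{\mathrm ij\theta}\Big|^2d\theta\ge\Big(\vartheta-\frac{2\pi}d\Big)\sum_j|c_j|^2 . \tag{12}
$$
Second, a log-concave density on $\mathbb R$ with differential entropy $\mathcal H$ is bounded by $e^{1-\mathcal H}$ [19]. Any variable with density at most $M$ has $\mathrm E\ln|Y|\ge-\ln(2M)-1$. So a log-concave variable satisfies
$$
\mathrm E\ln|Y|\ge\mathcal H(Y)-2-\ln2 . \tag{13}
$$

*Proof of Theorem 4.* We may assume $p>0$. Let $U,L,\vartheta$ belong to $\chi_{r,\lambda}$, and put $B=U(0)$ and $d=\lceil4\pi/\vartheta\rceil$. As $r\to\infty$, we have $B\sim\sqrt{2rL}$ and $\vartheta\sim\sqrt{8L/r}$. For large $r$, therefore,
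$$
r\ge2d,\qquad B/d\ge L/4>c_\epsilon,\qquad\vartheta e^{B/3}\ge16\pi .
$$

**Step 1: A large minor.** Let $A$ be the $2r\times2r$ lower triangular Toeplitz matrix of $a$. Each of its first $r$ columns is a complete shifted copy of the coefficients of $z^r\chi_{r,\lambda}(1/z)$. By concavity of $U$, this polynomial has modulus at least $e^{B/2}/2$ for $|\theta|\le\vartheta/2$.

Let $S\subset\{1,\dots,r\}$ have gaps of at least $d$. By Parseval's identity and (12), the submatrix of columns in $S$ has squared singular values at least $\vartheta e^B/(16\pi)\ge e^{2B/3}$. The Cauchy–Binet formula then gives a row set $S'$ with $|S'|=|S|$ and
$$
\ln|\det A[S',S]|\ge B|S|/3-r\ln2 . \tag{14}
$$
Fix one such $S'$ for each $S$.

**Step 2: One block.** Start from $y_k=1$ for $-n<k\le0$, and take $a_{n,k-1}=a_n^*+\epsilon\xi_k$ with $\xi_k$ as in Section 3. Fix $k\ge0$. For $1\le j\le2r$, write $Y_j=y_{k+j}$ and $W_j=\epsilon|y_{k+j-n}|$.

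In $\{1,\dots,r\}$, mark $\lfloor r/(2d)\rfloor$ groups of $d$ consecutive indices, separated by gaps of length $d$. From each group put into $S$ the first $j$ with $\gamma_{k+j}=0$, if there is one. Then
$$
\mathrm E|S|=\lfloor r/(2d)\rfloor\big(1-(1-p)^d\big)\ge\tfrac r8\min\{p,1/d\}. \tag{15}
$$

Condition on all losses and on the outputs up to time $k$. The $W_j$ are now constants. The vector $Y$ is bounded and has density
$$
\prod_j\frac{\mathbf 1\{|(AY)_j-b_j|\le W_j\}}{2W_j}.
$$
Since the encoder is memoryless, $b_j$ depends only on the $Y_l$ with $l<j$ and $l\notin S$. This has two consequences.

First, given $Y_{S^c}$, the rows in $S'$ confine $Y_S$ to a parallelepiped. Therefore
$$
\mathcal H(Y_{S^c})=\mathcal H(Y)-\mathcal H(Y_S\mid Y_{S^c})\ge\sum_{j\notin S'}\ln(2W_j)+\ln|\det A[S',S]| .
$$

Second, let $j\notin S$. Given the earlier coordinates outside $S$, the law of $Y_j$ is a marginal of a uniform distribution on a polytope, so it is log-concave.

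Apply (13) to these conditional laws and sum by the chain rule. For $j\in S$, use $\mathrm E\ln|Y_j|\ge\ln W_j-1$. With (14), we obtain under the conditioning
$$
\sum_{j=1}^{2r}\mathrm E\ln|Y_j|\ge\sum_{j\notin S'}\ln W_j+\sum_{j\in S}\ln W_j+\frac{B|S|}3-6r . \tag{16}
$$

**Step 3: Averaging.** Put $X_k=\mathrm E\ln|y_k|$, now without conditioning. It is finite, since $y_k$ is bounded for each $k$ and $X_k\ge X_{k-n}+\ln\epsilon-1$.

The sets $S,S'$ depend only on losses after time $k$, so they are independent of the $W_j$. Let
$$
\psi_j:=\frac{\operatorname{Prob}(j\notin S')+\operatorname{Prob}(j\in S)}{2r}.
$$
These weights are nonnegative, sum to one, and do not depend on $k$. By (15) and (16),
$$
\frac1{2r}\sum_{j=1}^{2r}X_{k+j}-\sum_{j=1}^{2r}\psi_jX_{k+j-n}\ge\Gamma:=\frac{B\min\{p,1/d\}-c_\epsilon}{48}.
$$
The left side is a fixed convex combination of differences $X_{k+i}-X_{k+i'}$ with $-n<i'<i\le2r$. Summed over $k\le T$, each difference telescopes to $\sum_{i'<j\le i}X_{T+j}$ plus a constant. Hence $\Gamma>0$ implies $\limsup_kX_k=\infty$.

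**Step 4: A deterministic sequence.** Suppose $\Gamma>0$. Fix $\xi_1,\dots,\xi_{k_1}$ at values for which the outputs up to time $k_1$ are nonzero under every loss pattern. Steps 2 and 3 still apply for $k\ge k_1$, so $X_{k_2}>0$ for some $k_2>k_1$.

We can therefore fix $\xi_{k_1+1},\dots,\xi_{k_2}$ so that $\ln|y_{k_2}|$ has positive mean over the losses. By avoiding a null set, we also keep all outputs nonzero. Jensen's inequality gives $\mathrm E[y_{k_2}^2]>1$. Repeating this from $k_1=0$ produces one deterministic coefficient sequence that violates MSS.

Thus $\Gamma\le0$. Since $B/d>c_\epsilon$, this forces $p\le c_\epsilon/B$, and (2) completes the proof. ∎

## 7 Conclusion

Under time-varying uncertainty, the eigenvalue product does not determine the rate that a memoryless encoder needs, even approximately. For a lossless channel and fixed uncertainty, the sufficient rate of [1] can be improved by at most $O(\sqrt n)$ bits. On the worst totally unstable plants it is asymptotically optimal as $\lambda\to\infty$, and a substantial saving requires combining outputs before they are quantized.

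Two questions remain open here. One is the exact coefficient of $\sqrt n$ in the worst-case rate for fixed $\lambda$. The other is whether the order $n^{-1/2}$ in Theorem 4 can be attained.
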